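# The Price of Anytime Competitiveness in Online Bipartite Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dallot, Emek, Gil, Pacut and Schmid call an online algorithm *anytime competitive* if it is competitive on every time interval, conditioned on whatever it answered before that interval. We ask what this requirement costs in online bipartite matching, and show that the best anytime ratio lies strictly between the deterministic ratio $1/2$ and the classic randomized ratio $1-1/e$. No algorithm is anytime $5/8$-competitive, even for fractional matching. Ranking is exactly $1/2$-competitive anytime. We also determine the exact anytime ratio of its variant with unreliable guidance, which corrects a theorem of Dallot et al. A new algorithm, *Twins*, is anytime $9/17$-competitive, and a related fractional algorithm achieves $5/9$. With guidance, Twins has anytime consistency above $1-1/e$ together with anytime robustness above $1/2$.

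## 1 Introduction

In the model of *online algorithms with unreliable guidance (OAG)* of Dallot et al. [5], each request comes with a suggested answer, which is corrupted with probability $\beta$. Since the quality of a predictor may change during an execution, the model measures performance by *anytime competitiveness*. After any history that has positive probability, and on any interval that follows it, the algorithm must compete with the best offline continuation of that same history.

This notion is meaningful without predictions too: it is the guarantee needed by someone who takes over a running system and has read its log. For caching and uniform metrical task systems, it is obtained in [5] by charging two incomplete phases to the additive constant. Online bipartite matching has no such phases, and two obstacles appear.

**Spent randomness.** The Ranking algorithm [12] attains the optimal classic ratio $1-1/e\approx0.632$ with a single random permutation. Its answers gradually disclose that permutation. Drawing a new permutation for every request amounts to choosing a random free neighbor, which is only $1/2$-competitive [12].

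**Conflicting intervals.** A good matching algorithm spares the groups of nodes that it has already used heavily. An interval that starts now sees all remaining nodes as unused. Two intervals that contain the same request may therefore call for different answers.

These obstacles lead to the question of this paper: *can one keep the ratio $1-1/e$ on every interval, and if not, can one beat $1/2$ at all?*

### 1.1 The Twins Algorithm

The answer to the first question is no, and the answer to the second is yes. Our algorithm picks two free neighbors of the request, matches one of them by a fair coin, and records the two as a *pair*. It then avoids both nodes for as long as it can. When it runs short of other options it dissolves pairs, oldest first.

While a pair exists, its coin has no influence on later decisions, so every new pair adds randomness that the input cannot exploit. Moreover, for any starting time, the pairs disclosed by the history are exactly the oldest ones. Thus a single order of dissolution suits all intervals at once.

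### 1.2 Our Technical Contributions

Table 1 summarizes the results. The parameter $\tau$ is the probability of following the guidance in the *drop-or-trust-blindly (DTB)* rule of [5].

| algorithm | without guidance | consistency ($\beta=0$) | robustness ($\beta=1$) |
|---|---|---|---|
| Ranking-DTB (Theorem 1) | $=\frac12$ | $=\frac1{2-\tau}$ | $=\frac12$ |
| Twins-DTB (Theorem 4) | $\ge\frac9{17}\approx 0.529$ | $\ge\frac1{2-\tau}$ | $\ge\max\{\frac12,\frac{18}{34+3\tau}\}$ |
| Halving, fractional (Theorem 6) | $\ge\frac59\approx0.556$ | | |
| any algorithm (Theorem 7) | $\le\frac58$ | | $\le\frac58$ |

*Table 1: Anytime competitive ratios for online bipartite matching.*

Theorem 1 of [5] states that Ranking-DTB has anytime ratio at least $(1-\beta\tau)\frac{1-e^{-(1-\tau)}}{1-\tau}$. The proof given there treats the interval that starts at time $0$, and our counterexample does not concern that case. For later intervals the statement fails, for instance at $\beta=0$ for every $\tau<1$. At $\tau=0$, no other prediction-free algorithm achieves the stated bound either.

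To our knowledge, Twins is the first prediction-free algorithm with an anytime ratio above $1/2$. With $\tau=1/2$, its guided version has consistency $2/3$ and robustness $36/71>1/2$. A non-trivial trade-off between the two therefore does exist in the anytime sense.

### 1.3 Limitations

We do not determine the optimal ratios: they lie in $[9/17,5/8]$ for integral matching and in $[5/9,5/8]$ for fractional matching. Our robustness bound exceeds $1/2$ only for $\tau<2/3$. Its proof uses that the corrupted guidance is a fixed sequence, as in the definition of [5]. For $\beta<1$ we give a separate bound, and we do not interpolate between the two.

## 2 Model

**Online Bipartite Matching.** A set $V$ of nodes is known in advance. Requests $u_1,\dots,u_\ell$ arrive one at a time, each with a neighborhood $N(u_t)\subseteq V$. A node is *free* if it has not been matched; $N(u_t)$ may contain nodes that are not free. The algorithm irrevocably matches $u_t$ with a free neighbor or leaves it unmatched. It is *greedy* if it matches every request that has a free neighbor. The requests do not depend on the algorithm's coins.

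In the *fractional* problem every node has capacity $1$, and each request takes at most one unit in total from the remaining capacity of its neighbors. Fractional algorithms are deterministic.

**Anytime Competitiveness.** Fix a request sequence, times $0\le t^0<t^1\le\ell$, and answers $\sigma^0$ to the first $t^0$ requests that the algorithm gives with positive probability. The *residual graph* consists of the requests $u_{t^0+1},\dots,u_{t^1}$ and the nodes, or capacities, left free by $\sigma^0$. Let $\mathtt{Opt}$ be the size of its maximum matching. Let $\mathtt{Alg}$ be the expected amount that the algorithm matches during $(t^0,t^1]$, conditioned on $\sigma^0$.

The algorithm is *anytime $c$-competitive* [5] if there is a constant $d$ such that
$$\mathtt{Alg}\ \ge\ c\cdot\mathtt{Opt}-d$$
for all these choices. The constant $d$ may not depend on $V$, since otherwise the condition is vacuous. Our positive results have $d=0$, and our negative results hold for every $d$.

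**The OAG Model.** A *guide* maps the whole request sequence and the answers given so far to a suggested answer. An adversary fixes a sequence of corrupted suggestions. Independently at each time, the algorithm receives the corrupted suggestion with probability $\beta$ and the guide's suggestion otherwise. The algorithm is anytime $c(\beta)$-competitive if, for some guide, the inequality above holds for every $\beta$ and every corrupted sequence. The values $c(0)$ and $c(1)$ are its *consistency* and *robustness*.

**Drop or Trust Blindly.** A *DTB algorithm* tosses a fresh coin of bias $\tau$ at each request. If the coin succeeds and the guidance is a free neighbor, it follows the guidance. Otherwise it applies its own rule, which may use a private state.

The state of Ranking-DTB [5, Algorithm 1] is a uniformly random ranking of $V$, drawn at the start. Its rule takes the first free neighbor in the ranking. The state of Twins-DTB is a list of pairs, which depends on earlier coins and guidance; for $\tau=0$ it is a function of the past requests and answers. Throughout, we write
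$$q=\tau(1-\beta)$$
for the probability that the guidance is both uncorrupted and trusted.

## 3 The Anytime Ratio of Ranking

We first show that the random ranking contributes nothing to the anytime ratio: Ranking-DTB achieves only what every greedy DTB algorithm achieves.

**Theorem 1.** *For all $\tau,\beta\in[0,1]$, the best anytime ratio of Ranking-DTB over all guides is exactly $\frac1{2-q}$. In particular, Ranking is not anytime $c$-competitive for any $c>1/2$.*

*Proof.* See Appendix B.3.

**One guide for all intervals.** A fixed maximum matching need not remain optimal in a residual graph. Our guide recomputes a matching at every step, in a way that is optimal for all end times simultaneously.

**Lemma 2 (Anytime Guide).** *There is a guide with which every greedy DTB algorithm is anytime $\frac1{2-q}$-competitive.*

*Proof.* See Appendix B.1.

**Disclosing the ranking.** Suppose $q<1$. Let $L=n^3$ and $m=\lfloor(1-q)n\rfloor$. Let $V$ consist of disjoint sets $A,B,C$ of sizes $n,m,L+1$, and one isolated node. The corrupted guidance always names the isolated node. The input has three parts:

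1. $L$ requests with neighborhood $A\cup C$;
2. $n$ requests with neighborhood $A\cup B$;
3. $m$ requests with neighborhood $B$.

The last two parts are the usual bad instance for a deterministic algorithm that prefers $B$ to $A$. A suitable history on the first part gives Ranking-DTB that preference.

**Lemma 3 (Disclosure).** *For every guide, there is a positive-probability answer prefix of length $L$ that leaves $A\cup B$ free, and conditioned on which all of $B$ precedes all of $A$ in the ranking with probability at least $1-3/n$.*

*Proof.* See Appendix B.2.

## 4 Beating One Half on Every Interval

Twins maintains disjoint pairs of nodes, each with one matched and one free member. A *candidate* of a request $u$ is a neighbor that is free and belongs to no pair.

**The algorithm.** While $u$ has fewer than two candidates and some pair meets $N(u)$, Twins dissolves the oldest such pair. Dissolving a pair only deletes the record and does not change the matching. If $u$ then has at least two candidates, Twins takes the first two in a fixed order of $V$, matches $u$ with one of them by a fair coin, and makes the two a new pair. If $u$ has exactly one candidate, it is matched with that candidate.

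Twins-DTB precedes this with the DTB rule. Before it checks whether a trusted neighbor is free, it dissolves the pair of that neighbor, if there is one. Both algorithms are greedy. Pseudocode is in Appendix C.1.

**Theorem 4.** *Twins is anytime $\frac9{17}$-competitive. Twins-DTB is anytime $\frac1{2-q}$-competitive for every $\beta$, and its anytime robustness is at least $\max\{\frac12,\frac{18}{34+3\tau}\}$.*

*Proof.* See Appendix C.3.

**Deferring the coins.** Let $\beta=1$, so that the guidance is a fixed sequence. Fix an interval $(t^0,t^1]$ and condition on the entire execution up to time $t^0$. Let $F$ be the set of nodes that are free at that time. The pairs that exist at time $t^0$ are *old*, and those created later are *young*.

The algorithm never asks whether a paired node is free. We may therefore toss the coin of a young pair only when that pair is dissolved. This does not change the distribution of the number of matches. In this deferred execution, each node $v\in F$ has one of three statuses, with a credit $\phi(v)$:

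- *hidden*, with $\phi(v)=4$, if it is in a young pair;
- *open*, with $\phi(v)=0$, if it is not hidden and is free;
- *closed*, with $\phi(v)=9$, if it is not hidden and is matched.

Let $\Phi=\sum_{v\in F}\phi(v)$, which is $0$ at time $t^0$. Creating a pair raises $\Phi$ by $8$, and matching a node without creating a pair raises it by $9$. Dissolving a young pair raises it by $1$. Dissolving an old pair changes no status.

**Sharing the gain.** We value a match at $\mu=17+\frac32\tau$. A request $u$ keeps whatever part of this value does not go to the nodes:
$$y_u=\mu\cdot\mathbf 1[u\text{ is matched}]-(\text{increase of }\Phi\text{ while }u\text{ is served}).$$
A request that leaves a neighbor open has not paid for any young pair in its loop, because old pairs are dissolved first. This is the main point behind the next lemma.

**Lemma 5 (Edge Lemma).** *Let $u$ be a request of the interval, and condition on the deferred execution before $u$. Then $\mathbb E[y_u]\ge0$. Moreover, $\mathbb E[y_u+\phi'(v)]\ge9$ for every $v\in N(u)\cap F$, where $\phi'(v)$ is the credit of $v$ just after $u$ is served.*

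*Proof.* See Appendix C.2.

**The fractional problem.** The oldest-first principle also has a fractional form, which we call *Halving*. Let $r_v(s)$ be the remaining capacity of $v$ after $s$ requests. Request $u_t$ makes passes $s=0,1,\dots,t-1$ over its neighbors. In pass $s$ it takes from each neighbor $v$ all remaining capacity in excess of $r_v(s)/2$. In a last pass it takes whatever is left. It stops as soon as it has collected one unit.

**Theorem 6.** *Halving is anytime $\frac59$-competitive for fractional matching.*

*Proof.* See Appendix C.4.

## 5 The Ratio $1-1/e$ Is Unattainable

The conflict between intervals has a cost even for fractional algorithms, which have no randomness to disclose.

**Theorem 7.** *No randomized integral algorithm and no fractional algorithm is anytime $\frac58$-competitive. Consequently, no OAG algorithm has anytime robustness $\frac58$.*

*Proof.* See Appendix D.4.

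We treat both kinds of algorithm together. For a fractional algorithm, numbers of matches and of free nodes stand for amounts of matched and of remaining capacity.

**Staircases.** A *staircase* on a set $W$ of $w$ nodes is the random instance of [12]. Order $W$ uniformly at random as $v_1,\dots,v_w$, and let the neighborhood in $W$ of the $j$-th request be $W_j=\{v_j,\dots,v_w\}$. These requests can be matched perfectly with $W$. We allow them to have further neighbors outside $W$, chosen independently of the order.

Let $x_j\in[0,1]$ be the amount that request $j$ matches into $W$. Let $f_j$ be the fraction of $W_j$ that is free after the first $j-1$ requests of the staircase, and put $f_{w+1}=f_w-x_w\ge0$. The next lemma is a form of the standard averaging argument for this instance (see [9]).

**Lemma 8 (Staircase).** *Let $0\le l<m\le w$, and suppose the first $m$ requests of a staircase arrive consecutively. Let $S=\mathbb E[x_{l+1}+\dots+x_m]$.*

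1. *$\mathbb E[f_{m+1}]\le\mathbb E[f_{l+1}]+\ln\big(1-\frac S{w-l+1}\big)$.*
2. *If $m=w$, then $S\le(w-l)\big(1-e^{-\mathbb E[f_{l+1}]}\big)+1$.*
3. *If $w=2m$ and $f_1=1$, then $f_{m+1}\ge1-\ln2-|\xi|$ for a random variable $\xi$ with $\mathbb E|\xi|\le m^{-1/2}$.*

*Proof.* See Appendix D.1.

**A reservoir shared by many rounds.** Let $b$ be a large integer and let $n=b^2$. The set $V$ consists of a set $A$ of $2n$ nodes and sets $B_1,\dots,B_{2b}$ of $2b$ nodes each, so $|V|=6n$. Draw independent staircases on all these sets and present them as follows.

1. Present the first half of the staircase on $A$. Call $R=A_{n+1}$ the *reservoir*; it has $n$ nodes.
2. In *round* $i=1,\dots,2b$, present the staircase on $B_i$. Its first $b$ requests are also adjacent to all of $R$.
3. Present the second half of the staircase on $A$.

The instance has a perfect matching. Let $H_i$ consist of $R$ and all requests and answers before round $i$. Round $i$ is *live* if $R$ has at least $b$ free nodes when the round begins. Define $p_i\in[0,\frac12]$ so that, given $H_i$, the first $b$ requests of the round match $2bp_i$ into $B_i$ in expectation. The remaining expected amount
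$$\Delta_i=b-2bp_i$$
is *diverted*: it goes to the reservoir or stays unmatched.

**Short intervals force diversion.** The interval that starts at a live round sees the reservoir as unused. To be competitive on that interval, the algorithm must spare a part of $B_i$.

**Lemma 9 (Forced Diversion).** *If the algorithm is anytime $\frac58$-competitive and $b$ is large enough, then every live round has $p_i\le0.425$, and hence $\Delta_i\ge0.15b$.*

*Proof.* See Appendix D.2.

**The long interval pays for it.** Nodes leave the staircase on $B_i$ at every step, so a constant fraction of the spared nodes is never matched.

**Lemma 10 (Cost of Diversion).** *Under the assumptions of Lemma 9, the number $X_i$ of matches into $B_i$ satisfies*
$$\mathbb E[X_i\mid H_i]\ \le\ 2b\,(1-1/e)-0.36\,\Delta_i\cdot\mathbf 1[\text{round }i\text{ is live}]+2 .$$

*Proof.* See Appendix D.3.

Diversion continues until the rounds end or the reservoir is nearly empty. In both cases the total loss is linear in $n$, and it is large enough to give Theorem 7.

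## 6 Conclusion

For online bipartite matching, anytime competitiveness is strictly more demanding than classic competitiveness, yet randomization still helps. The main open problem is to find the optimal anytime ratio, and to decide whether it is the same for integral and fractional matching. It would also be useful to have one analysis that combines the gain from hidden pairs with the gain from good guidance when $0<\beta<1$.

## A Related Works

### A.1 Model Comparison

Anytime competitiveness, the OAG model and the DTB rule are due to Dallot et al. [5], which is the closest earlier work. Guarantees on every interval are familiar in online learning as adaptive and strongly adaptive regret [10, 6]. There, the learner's past actions do not change the benchmark, whereas here they determine the residual graph. An anytime adversary may tailor an interval to the history before it, but it is oblivious within the interval. This distinguishes it from the adaptive adversaries of [1], against which $1/2$ cannot be beaten [12].

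### A.2 Problem-Specific Related Work

The ratio $1-1/e$ and the staircase instance come from [12]; Feige [9] gives sharp bounds for that instance. The number $5/9$ is the ratio of the Balance algorithm with capacity two [11], and Halving arranges for that two-level analysis to apply to all starting times at once. Our sharing of gains follows the randomized primal-dual method [7].

Choosing at random between two neighbors is the basis of the algorithms in [8, 2]. Those works control the correlation between successive choices and measure performance from time $0$. Twins uses independent coins, and selects its two nodes according to which coins have been looked at. Its oldest-first rule is borrowed from LRU paging [13].

For the classic competitive ratio with advice, Choo et al. [3] show that consistency $1$ rules out robustness above $1/2$. Choo, Jin and Shin [4] give trade-offs for fractional matching. Their impossibility result uses two staircase inputs with a common beginning, a device that also appears in our Lemma 9. Neither work considers anytime guarantees.

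## B Proofs for Ranking

### B.1 Proof of Lemma 2

At time $t$, the guide builds a matching between $u_t,\dots,u_\ell$ and the currently free nodes. It inserts these requests in order, and augments from the new request whenever possible. An augmentation does not change which earlier requests are covered. Hence, for every $t'\ge t$, the final matching restricted to $u_t,\dots,u_{t'}$ is a maximum matching for those requests. In particular, it covers $u_t$ if $u_t$ has a free neighbor. In that case the guide suggests the partner of $u_t$.

Fix an interval and a prefix. Let $\nu_t$ be the size of a maximum matching between $u_t,\dots,u_{t^1}$ and the nodes free before time $t$. Then $\nu_{t^0+1}=\mathtt{Opt}$ and $\nu_{t^1+1}=0$.

If $u_t$ has no free neighbor, then $\nu_{t+1}=\nu_t$. Otherwise $u_t$ is matched, and $\nu_t-\nu_{t+1}\le2$ because two vertices leave the graph. With conditional probability at least $q$ the algorithm follows the guide's suggestion. That edge lies in a maximum matching, so the decrease is then $1$. Summing expectations over $t$ gives $\mathtt{Opt}\le(2-q)\,\mathtt{Alg}$. ∎

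### B.2 Proof of Lemma 3

Choose $\sigma_1,\dots,\sigma_L$ inductively. At time $t\le L$, at least two nodes of $C$ are unused. Let $\sigma_t$ be one that differs from the guide's suggestion after $\sigma_1,\dots,\sigma_{t-1}$. It also differs from the corrupted suggestion. So the algorithm can give this answer only by consulting its ranking.

Let $E$ be the event that $\sigma_1,\dots,\sigma_L$ are, in this order, the first $L$ nodes of $A\cup C$ in the ranking. Given the ranking, the probability of the prefix is $\mathbf 1_E\prod_t\lambda_t$. Here $\lambda_t=1-q$ if the guide's suggestion at time $t$ is a free neighbor, and $\lambda_t=1$ otherwise. The product is positive and does not depend on the ranking. Conditioned on the prefix, the ranking is therefore uniform subject to $E$.

The event $E$ concerns only the relative order of $A\cup C$. So each node of $B$ lies in a uniformly random one of the $L+n+2$ gaps of that order, and $n+2$ of these gaps come after $\sigma_L$. By a union bound, all of $B$ precedes $\sigma_L$ with probability at least $1-n(n+2)/L\ge1-3/n$. On $E$, the node $\sigma_L$ precedes all of $A$. ∎

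### B.3 Proof of Theorem 1

Lemma 2 gives the lower bound and settles the case $q=1$. For $q<1$, fix any guide, take the prefix of Lemma 3, and consider the interval of the last $n+m$ requests. Its optimum is $n+m$.

Let $T$ count the requests of the second part at which the guidance is corrupted or not trusted. Then $T$ is binomial with parameters $n$ and $1-q$, and it is independent of the ranking and the prefix. Each of these $T$ requests uses the ranking. If $B$ precedes $A$, then at most $(m-T)^+$ nodes of $B$ are free when the third part begins.

Since $m\le\mathbb E[T]$, we have $\mathbb E[(m-T)^+]\le\sqrt{\operatorname{Var}T}\le\sqrt n$. Therefore
$$\mathtt{Alg}\ \le\ n+\sqrt n+\tfrac3n\,m\ \le\ n+\sqrt n+3 .$$
As $\mathtt{Opt}\ge(2-q)n-1$, letting $n\to\infty$ rules out every ratio above $\frac1{2-q}$. ∎

## C Proofs and Algorithm for Twins and Halving

### C.1 Pseudocode of Twins-DTB

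```
Input: the set V, trust parameter τ          (τ = 0 gives Twins)
Initially there are no pairs.
when request u arrives with guidance g do:
    toss a coin that succeeds with probability τ
    if it succeeds and g ∈ N(u):
        if g is in a pair: dissolve that pair
        if g is free: match u with g and end this step
    while u has fewer than two candidates and some pair meets N(u):
        dissolve the oldest pair that meets N(u)
    if u has at least two candidates:
        let v, v' be the first two in a fixed order of V
        match u with v or v' by a fair coin
        create the pair {v, v'}
    else if u has one candidate:
        match u with it
```

### C.2 Proof of Lemma 5

The request $u$ can be matched in three mutually exclusive ways. Let $G$ be the event that it is matched in the guidance step, $E_1$ the event that it is matched with a sole candidate, and $E_2$ the event that it creates a pair. Let $D_0\in\{0,1\}$ count the young pairs dissolved in the guidance step, and let $D$ count those dissolved in the loop. The increase of $\Phi$ is $D_0+D+9\cdot\mathbf 1_G+9\cdot\mathbf 1_{E_1}+8\cdot\mathbf 1_{E_2}$. Hence
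$$y_u=9\cdot\mathbf 1_G+8\cdot\mathbf 1_{E_1}+9\cdot\mathbf 1_{E_2}-D+z,\qquad\text{where}\quad z=\tfrac32\tau\cdot\mathbf 1[u\text{ is matched}]-\mathbf 1_G-D_0 .$$

**The loop.** Let $K$ count the young pairs dissolved in the loop whose free member is a neighbor of $u$. Every pair dissolved in the loop meets $N(u)$, and the coin of a young pair is tossed at its dissolution. So each of the $D$ dissolutions counts towards $K$ with conditional probability at least $1/2$, which gives $\mathbb E[D]\le2\,\mathbb E[K]$. Put
$$a=9\cdot\mathbf 1_G+8\cdot\mathbf 1_{E_1}+9\cdot\mathbf 1_{E_2}-2K .$$
Then
$$\mathbb E[y_u]\ \ge\ \mathbb E[a]+\mathbb E[z].\tag{1}$$

Each pair counted by $K$ supplies a candidate, and the loop stops at two candidates. Thus $a=9$ on $G$, $a\ge6$ on $E_1$, $a\ge5$ on $E_2$, and $a=0$ otherwise.

We claim that in every outcome, each $v\in N(u)\cap F$ satisfies
$$a+\phi'(v)\ \ge\ 9.\tag{2}$$
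This is clear on $G$. Outside $G$, consider the status of $v$ after the step.

- *$v$ is closed.* Then $\phi'(v)=9$ and $a\ge0$.
- *$v$ is hidden.* Either $v$ is in the new pair, or its pair survived the loop. In the latter case the loop stopped because there were at least two candidates. So $E_2$ occurs in both cases, and $a+\phi'(v)\ge5+4$.
- *$v$ is open and in an old pair.* That pair survived the loop, so $E_2$ occurs. Pairs are dissolved oldest first, so the loop dissolved no young pair. Hence $a=9$.
- *$v$ is open and in no pair.* Then $v$ is a candidate that was not taken, so there were at least three candidates and $E_2$ occurs. The loop dissolves a pair only when there is at most one candidate, and this adds at most one more. So the loop dissolved nothing, and $a=9$.

**The guidance step.** If the guidance is a hidden neighbor of $u$, then $\mathbb E[D_0]=\tau$ and $\Pr[G]=\tau/2$. Otherwise $D_0=0$ and $\Pr[G]\le\tau$. In both cases
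$$\mathbb E[\mathbf 1_G+D_0]\ \le\ \min\{\tfrac32\tau,\ 3\Pr[G]\}.\tag{3}$$
In particular, $\mathbb E[z]\ge-3\Pr[G]$. Since $a\ge9\cdot\mathbf 1_G$, inequality (1) gives $\mathbb E[y_u]\ge0$.

Now fix $v\in N(u)\cap F$. Suppose first that $v$ is open before the step. The algorithm is greedy, so $u$ is certainly matched, and (3) gives $\mathbb E[z]\ge0$. The lemma then follows from (1) and (2).

Suppose instead that $v$ is not open before the step. On $G$, only the suggested node and its former twin can change status, and a node that does so becomes closed. So $v$ is still not open, and $\phi'(v)\ge4$ on $G$. This improves (2) to $a+\phi'(v)\ge9+4\cdot\mathbf 1_G$. By (1),
$$\mathbb E[y_u+\phi'(v)]\ \ge\ 9+4\Pr[G]-3\Pr[G]\ \ge\ 9.\qquad∎$$

### C.3 Proof of Theorem 4

Twins-DTB is a greedy DTB algorithm, so Lemma 2 gives the bound $\frac1{2-q}\ge\frac12$.

For $\beta=1$, consider the deferred execution. The credit of a node can decrease only when its young pair is dissolved. At that moment a fresh fair coin changes it from $4$ to either $0$ or $9$. So the expected credit of every node is non-decreasing in time.

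Let $M$ be the number of matches in the interval, and let $\phi_{\rm end}$ denote the credits at time $t^1$. By the definition of $y_u$,
$$\mu M=\sum_u y_u+\sum_{v\in F}\phi_{\rm end}(v).$$
Let $M^*$ be a maximum matching of the residual graph. It is fixed by our conditioning. Every term on the right has non-negative expectation, so we may discard the terms of vertices outside $M^*$. Lemma 5 then gives
$$\mu\,\mathbb E[M]\ \ge\sum_{(u,v)\in M^*}\mathbb E[y_u+\phi_{\rm end}(v)]\ \ge\ 9\,|M^*| .$$

This holds for every execution up to time $t^0$, and hence also conditioned on the answer prefix alone. The ratio is $9/\mu=\frac{18}{34+3\tau}$. For $\tau=0$ the guidance is ignored, and we obtain $\frac9{17}$ for Twins. ∎

### C.4 Proof of Theorem 6

Fix an interval and write $r_v=r_v(t^0)$. Split this capacity into an *upper half*, which is consumed first, and a *lower half*. For $s\le t^0$ we have $r_v(s)\ge r_v$. So passes $0,\dots,t^0$ take only from upper halves, and pass $t^0$, if completed, exhausts the upper halves of all neighbors. Thus a request takes from a lower half only when none of its neighbors has any upper half left.

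For each unit taken from an upper half, give $4/9$ to the node and $5/9$ to the request. For each unit taken from a lower half, give $2/3$ to the node and $1/3$ to the request. Let $y_u$ be the total given to $u$, and let $r_v\alpha_v$ be the total given to $v$.

Consider an edge $(u,v)$ with $r_v>0$, just after $u$ is served.

- If $v$ has some upper half left, then $u$ took a full unit from upper halves, so $y_u=5/9$.
- If $v$ has capacity left only in its lower half, then $u$ took a full unit, so $y_u\ge1/3$. Also $\alpha_v\ge2/9$.
- If $v$ is exhausted, then $\alpha_v=2/9+1/3$.

In every case $y_u+\alpha_v\ge5/9$. For any fractional matching $x^*$ of the residual graph we conclude that
$$\tfrac59\sum_{(u,v)}x^*_{uv}\ \le\sum_{(u,v)}x^*_{uv}(y_u+\alpha_v)\ \le\sum_uy_u+\sum_vr_v\alpha_v=\mathtt{Alg}.\qquad∎$$

## D Proofs for the Impossibility Result

### D.1 Proof of Lemma 8

After request $j$, the free fraction of $W_j$ is $f_j-\frac{x_j}{w-j+1}$. Given all requests and answers so far, $v_j$ is uniform in $W_j$. Removing a uniformly random element from a list of numbers in $[0,1]$ preserves their mean in expectation. Thus
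$$f_{j+1}=f_j-\frac{x_j}{w-j+1}+\xi_j,$$
where the $\xi_j$ are martingale differences with $|\xi_j|\le\frac1{w-j}$ for $j<w$, and $\xi_w=0$.

Let $S_j=\mathbb E[x_{l+1}+\dots+x_j]$. Since $S_j\le j-l$,
$$\mathbb E[f_{l+1}]-\mathbb E[f_{m+1}]=\sum_{j=l+1}^m\frac{S_j-S_{j-1}}{w-j+1}\ \ge\int_0^S\frac{dz}{w-l+1-z}=-\ln\Big(1-\frac S{w-l+1}\Big).$$
This is item 1. Item 2 follows by using $f_{w+1}\ge0$ and rearranging.

For item 3, note that $\sum_{j=1}^m\frac1{2m-j+1}\le\ln2$, and put $\xi=\xi_1+\dots+\xi_m$. Martingale differences are orthogonal, so $\mathbb E[\xi^2]\le m\cdot m^{-2}$. ∎

### D.2 Proof of Lemma 9

Fix a history $H_i$ for which round $i$ is live, and write $p=p_i$. Consider a different continuation of the input. Present the first $b$ requests of the round as before. Then present a new, independent staircase on all of $B_i$, and stop. The algorithm serves the first $b$ requests exactly as it does in the real round.

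Consider the interval of these $3b$ requests. For every realization its optimum is $3b$: the first $b$ requests go to the reservoir, and the others go to $B_i$. When the new staircase begins, the expected free fraction of $B_i$ is $1-p$. Average the anytime guarantee over the realizations and apply Lemma 8(2). This yields
$$\tfrac58\cdot3b-d\ \le\ b+2b\,(1-e^{p-1})+1,\qquad\text{that is,}\qquad e^{p-1}\le\tfrac9{16}+\tfrac{d+1}{2b}.$$
Since $1+\ln\frac9{16}<0.4247$, we have $p\le0.425$ once $b$ is large enough in terms of $d$. ∎

### D.3 Proof of Lemma 10

Condition on $H_i$, and put $p=p_i$ and $\omega=1-\frac1{e(1-p)}$. Apply Lemma 8(1) to the first half of the round. Using $p\le\frac12$, we get
$$e^{-\mathbb E[f_{b+1}]}\ \ge\ \frac1{e\big(1-p+\frac p{2b+1}\big)}\ \ge\ \frac1{e(1-p)}-\frac1b .$$
By Lemma 8(2), the second half of the round matches at most $b\omega+2$ in expectation. Since $p+(1-p)\omega=1-1/e$,
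$$\mathbb E[X_i\mid H_i]\ \le\ 2bp+b\omega+2\ =\ 2b\,(1-1/e)-\omega\Delta_i+2 .$$
In every round, $\Delta_i\ge0$ and $\omega\ge1-2/e>0$. In a live round, Lemma 9 gives $\omega\ge1-\frac1{0.575\,e}>0.36$. ∎

### D.4 Proof of Theorem 7

Suppose an algorithm is anytime $\frac58$-competitive, and run it on the reservoir instance. Let $Q$ be the number of free nodes in $R$ before round $1$.

**Matches into $A$.** Let $S\le n$ be the expected number of matches in the first half of the staircase on $A$. All later matches into $A$ go to $R$. By Lemma 8(1), the expected number of matches into $A$ is at most
$$S+\mathbb E[Q]\ \le\ S+n+n\ln\Big(1-\frac S{2n+1}\Big)\ \le\ (2-\ln2)\,n+1.\tag{4}$$
The last step uses that the middle expression is increasing in $S$ on $[0,n]$.

**Total diversion.** Let $\Delta$ be the sum of $\Delta_i$ over the live rounds. Let $Y_i\in[0,b]$ be the number of matches into $R$ during round $i$, so that $\mathbb E[Y_i\mid H_i]\le\Delta_i$. Put
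$$Z=\sum_{i=1}^{2b}\mathbf 1[\text{round }i\text{ is live}]\cdot\big(Y_i-\mathbb E[Y_i\mid H_i]\big).$$
This is a sum of $2b$ martingale differences, each bounded by $b$ in absolute value. Hence $\mathbb E|Z|\le\sqrt{2b^3}$.

If all rounds are live, Lemma 9 gives $\Delta\ge2b\cdot0.15b=0.3n$. Otherwise, the rounds before the first non-live one match at least $Q-b$ nodes of $R$, so $\Delta\ge Q-b-|Z|$. Since $1-\ln2>0.3$, Lemma 8(3) gives $Q\ge0.3n-n|\xi|$ with $\mathbb E[n|\xi|]\le b$. In both cases $\Delta\ge0.3n-n|\xi|-b-|Z|$, and so
$$\mathbb E[\Delta]\ \ge\ 0.3n-O(b^{3/2}).\tag{5}$$

**The whole sequence.** By (4), (5) and Lemma 10, the expected size of the final matching is at most
$$\big(2-\ln2+4(1-1/e)-0.36\cdot0.3\big)\,n+O(b^{3/2})\ \le\ 3.73\,n+O(n^{3/4}).$$
Every realization has a matching of size $6n$. The guarantee on the interval $(0,\ell]$ therefore requires an expected size of at least $3.75\,n-d$. This is a contradiction for large $n$.

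Finally, an OAG algorithm run with $\beta=1$ and a constant corrupted sequence is a prediction-free algorithm, so the same bound applies to its robustness. ∎
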